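\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\alg}[1]{\mathbf{#1}}

\title{\textbf{Optimal 16-Symbol Hybrid Bases for \\ BCI- and BCK-Algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Ramani and Kumar showed that one 14-symbol equation, together with the antisymmetry quasi-identity, defines BCH-algebras. We determine the exact cost of extending this result to BCI- and BCK-algebras. With the same quasi-identity, the 16-symbol equation $((x(z(y0)))y)((x0)z)=0$ defines BCI-algebras, and the 16-symbol equation $((x(z(yw)))y)((x0)z)=0$ defines BCK-algebras. With this quasi-identity fixed, both are optimal in total length among all finite sets of equations, in any number of variables. In fact, any set of BCK-identities with at most 14 symbols in total holds in one of seven explicit antisymmetric algebras of order at most four. Six of these are not BCH-algebras, and in the seventh the relation $xy=0$ is not transitive. No proof depends on a computer search.
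\end{abstract}

\section{Introduction}
A shortest-axiom problem has two halves: one must find a short axiom and then exclude every shorter one. Meredith's single axioms for implicational calculi \cite{MP} are classical answers to the first half, and today both halves are usually left to theorem provers and model builders. In this way Ramani and Kumar \cite{RK} recently replaced the two equations defining BCH-algebras by the 14-symbol equation
\[ ((xy)z)((x(z0))y)=0, \]
keeping the antisymmetry quasi-identity. Their search also excluded all shorter equations in up to three variables. They call such a presentation a hybrid basis.

BCH-algebras were introduced by Hu and Li \cite{HL} as a weakening of the BCI- and BCK-algebras of Imai and Is\'eki \cite{II,Is}. These two older classes are the ones that arise in substructural logic. Wro\'nski \cite{Wr} proved that BCK-algebras do not form a variety, so a quasi-identity is needed for each of the three classes. Alongside antisymmetry, BCI-algebras can be presented by two equations with 16 symbols in total \cite{Li}, and BCK-algebras by two equations with 18 symbols \cite{MJ}. Meredith's single axioms for the BCK and BCI logics have 17 and 19 symbols, and they rely on modus ponens, which a hybrid basis does not supply in advance. Short equational bases for some varieties of BCK-algebras appear in \cite{AKV}. We know of no earlier determination of the shortest hybrid bases for BCI- or BCK-algebras.

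We ask how far the theorem of \cite{RK} can be strengthened. Can one equation define these stronger theories, and can it do so within 14 symbols? We show that one equation suffices for each, and that the least possible length is exactly 16. The lower bound allows any number of equations and variables. It applies to every class of BCH-algebras that contains all BCK-algebras and in which the relation $xy=0$ is transitive.

\section{Background and Notation}
All algebras have one binary operation, written as juxtaposition and associated to the left, and one constant $0$. We abbreviate $xy=0$ by $x\le y$, without presuming that $\le$ is reflexive or transitive. The quasi-identity used throughout is
\begin{itemize}
 \item[\textbf{(A)}] $xy=0$ and $yx=0$ imply $x=y$.
\end{itemize}
A \emph{BCH-algebra} satisfies (A), $xx=0$, and the \emph{exchange law} $(xy)z=(xz)y$. A \emph{BCI-algebra} satisfies (A), (S1) and (S2) below, and a \emph{BCK-algebra} also satisfies (S3):
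\begin{itemize}
 \item[\textbf{(S1)}] $((xy)(xz))(zy)=0$
 \item[\textbf{(S2)}] $x0=x$
 \item[\textbf{(S3)}] $0x=0$.
\end{itemize}
The 18-symbol presentation mentioned above merges (S2) and (S3) into $x(0y)=x$.

We use the following standard facts \cite{Hu,MJ}. Every BCI-algebra is a BCH-algebra in which $\le$ is a partial order, $x(xy)\le y$, and $xy$ is isotone in $x$ and antitone in $y$. In a BCK-algebra, $0$ is the least element, so $xy\le x$. Any poset with least element $0$ becomes a BCK-algebra on setting $xy=0$ for $x\le y$ and $xy=x$ otherwise. We write $\alg2$ for the algebra obtained in this way from $0<1$.

A \emph{leaf} is an occurrence of a variable or of $0$. As in \cite{RK}, the \emph{length} of an equation counts leaves and operation symbols, so an equation with $L$ leaves has length $2L-2$. A \emph{hybrid basis} for a class is a finite set of equations which, together with (A), defines the class. Its length is the sum of the lengths of its equations.

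Our two equations each have nine leaves, and hence length 16:
\begin{itemize}
 \item[\textbf{(I)}] $((x(z(y0)))y)((x0)z)=0$
 \item[\textbf{(K)}] $((x(z(yw)))y)((x0)z)=0$.
\end{itemize}
The idea of inserting the constant into a short law in order to force $x0=x$ is taken from \cite{RK}.

\section{Proof of Axiomatic Equivalence}

\begin{theorem}\label{thm:basis}
The models of $\{\mathrm I,\mathrm A\}$ are exactly the BCI-algebras. The models of $\{\mathrm K,\mathrm A\}$ are exactly the BCK-algebras.
\end{theorem}

Section 3.1 checks that the equations hold in their classes, and Section 3.2 recovers the standard axioms from them.

\subsection{Direction 1: Standard Bases imply (I) and (K)}
In a BCI-algebra, the exchange law turns (S1) into
\begin{equation}\label{eq:plain}
 (x(zy))y\le xz.
\end{equation}
By (S2), this is (I). In a BCK-algebra, $yw\le y$ gives $zy\le z(yw)$. Therefore
\[ (x(z(yw)))y\le (x(zy))y\le xz=(x0)z, \]
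which is (K).

\subsection{Direction 2: Proposed Bases imply the Standard Axioms}
Assume only (I) and (A). Write $x'$ for $x0$, so that $x\le0$ means $x'=0$ and (I) reads
\[ (x(zy'))y\le x'z. \]
Taking $y=0$, and separately assuming $zy'=0$, we obtain two consequences:
\begin{gather}
 \text{for all $x,z$ there is an element $v$ with } v'\le x'z; \label{eq:below}\\
 z\le y' \ \text{ implies }\ x'y\le x'z. \label{eq:anti}
\end{gather}

\begin{lemma}
$00=0$.
\end{lemma}
\begin{proof}
Put $e=00=0'$. By \eqref{eq:below} there are $a,b$ with $a'b=0$. By (I), the element $s=(a(be))0$ satisfies $s\le a'b=0$, so $s'=0$. Consequently \eqref{eq:below} applies to every product $0z=s'z$. In particular, we can choose $c$ and $d$ with
\[ c\le 0e \qquad\text{and}\qquad d'\le 00=e. \]
Equation (I) with $x=c$ and $y=z=0$ gives $(c(0e))0\le c''$, that is, $e\le c''$. Hence \eqref{eq:anti} with $x=d$, $y=c'$, $z=e$ gives $d'c'\le d'e=0$.

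Thus $t=d'c'$ satisfies $t'=0$ and $t\le t'$. By \eqref{eq:below} there is an element $f$ with $f't=0$. Now \eqref{eq:anti} with $x=f$ and $y=z=t$ gives $f't\le f't$, which says that $00=0$.
\end{proof}

\begin{lemma}\label{lem:mp}
If $u\le0$, then $u=0$.
\end{lemma}
\begin{proof}
We have $u'=0'=0$, so $0\le u'$ and $u\le 0'$. Applying \eqref{eq:anti} with $x=0$ to these two relations gives $0u\le0$ and $0\le 0u$. By (A), $0u=0$. Since also $u0=0$, a second use of (A) gives $u=0$.
\end{proof}

\begin{lemma}\label{lem:unit}
$x0=x$ and $xx=0$ for all $x$.
\end{lemma}
\begin{proof}
We first record three facts.
\begin{enumerate}[label=(\alph*)]
 \item If $x'\le z$, then $x\le z'$. Indeed, (I) with $y=0$ gives $(xz')'\le x'z=0$, and we apply Lemma~\ref{lem:mp} twice.
 \item If $x'\le z$ and $z\le y'$, then $x'\le y$. This follows from \eqref{eq:anti} and Lemma~\ref{lem:mp}.
 \item $x''\le x''$ for all $x$. This is \eqref{eq:anti} with $y=z=0$.
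\end{enumerate}
Applying (a) to (c) gives $x'\le x'''$. Fact (c) also gives $x'''\le x'''$. We now use (b) three times:
\begin{align*}
 x'\le x'''\ \text{ and }\ x'''\le x''' &\quad\text{give}\quad x'\le x'';\\
 x'\le x''\ \text{ and }\ x''\le x'' &\quad\text{give}\quad x'\le x';\\
 x'\le x'\ \text{ and }\ x'\le x' &\quad\text{give}\quad x'\le x.
\end{align*}
By (a), the last relation gives $x\le x'$. Hence $x'=x$ by (A), and $x\le x$.
\end{proof}

\begin{lemma}\label{lem:exchange}
$(xy)z=(xz)y$ for all $x,y,z$.
\end{lemma}
\begin{proof}
All primes may now be erased. Equation (I) becomes \eqref{eq:plain}, fact (b) says that $\le$ is transitive, and \eqref{eq:anti} says that $xy$ is antitone in $y$.

Putting $z=x$ in \eqref{eq:plain} gives $x(xy)\le y$. So if $xy\le z$, then $xz\le x(xy)\le y$. By symmetry,
\begin{equation}\label{eq:swap}
 xy\le z \iff xz\le y.
\end{equation}
If $x\le z$, then \eqref{eq:plain} gives $x(zy)\le y$, and \eqref{eq:swap} gives $xy\le zy$. Thus $xy$ is isotone in $x$.

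Fix $x$ and consider the ternary relation $(xa)b\le c$. By \eqref{eq:swap} it is symmetric in $b$ and $c$. It is also symmetric in $a$ and $c$, since $(xa)b\le c$ implies
\[ (xc)b\le \bigl(x((xa)b)\bigr)b\le x(xa)\le a. \]
The middle step is \eqref{eq:plain} with $z=xa$ and $y=b$. The relation is therefore symmetric in $a$ and $b$ as well. From $(xa)b\le(xa)b$ we get $(xb)a\le(xa)b$. Interchanging $a$ and $b$ and applying (A) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Direction 1 was proved in Section 3.1. In a model of $\{\mathrm I,\mathrm A\}$, Lemma~\ref{lem:unit} gives (S2), and Lemma~\ref{lem:exchange} turns \eqref{eq:plain} into (S1).

A model of $\{\mathrm K,\mathrm A\}$ satisfies (I), by taking $w=0$, so it is a BCI-algebra. Setting $x=y=z=0$ in (K) gives $0(0(0w))=0$. Since $0(0w)\le w$, antitonicity yields $0w\le 0(0(0w))=0$. This proves (S3).
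\end{proof}

Further equations can be absorbed into (K). The device of hiding one axiom inside another goes back to Tarski; see \cite{Ta} for a version in BCK logic.

\begin{corollary}
Every class defined within BCK-algebras by finitely many equations has a hybrid basis consisting of one equation.
\end{corollary}
\begin{proof}
By (A), an equation $s=t$ is equivalent to the pair $st=0$, $ts=0$. In BCK-algebras, the equations $\tau_1=0,\dots,\tau_k=0$ are jointly equivalent to $u(u\tau_1\cdots\tau_k)=0$ with $u$ a new variable: to recover $\tau_i=0$, put $u=\tau_i$ and use the exchange law. So suppose the class is defined by $\tau=0$. Choose variables $x,y,z,w,p,q,r$ not in $\tau$, put $\sigma=((\tau p)q)r$, and consider
\[ ((x(z(yw)))y)((x\sigma)z)=0. \]
This holds in the class, where $\sigma=0$.

Conversely, assume this equation and (A). If $a$ is a value of $\tau$, then putting $x=a$ shows that $((ab)c)d=0$ for some $b,c,d$. Thus $\sigma$ takes the value $0$, so (K) holds and the algebra is a BCK-algebra. Setting $y,z,w,p,q,r$ to $0$ gives $x(x\tau)=0$, and $x=\tau$ gives $\tau=0$.
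\end{proof}

\section{Proof of Strict Minimality}
Call an equation \emph{sound} if it holds in every BCK-algebra. We use the following seven algebras, in which the row gives the left factor.
\[
\begin{array}{c|cc} \alg L&0&1\\ \hline 0&0&0\\ 1&1&1 \end{array}\qquad
\begin{array}{c|cc} \alg C&0&1\\ \hline 0&1&0\\ 1&1&1 \end{array}
\]
\[
\begin{array}{c|ccc} \alg E&0&1&2\\ \hline 0&0&0&0\\ 1&1&0&1\\ 2&1&0&1 \end{array}\qquad
\begin{array}{c|ccc} \alg F&0&1&2\\ \hline 0&0&0&0\\ 1&1&0&0\\ 2&1&1&1 \end{array}\qquad
\begin{array}{c|ccc} \alg S&0&1&2\\ \hline 0&0&0&0\\ 1&1&0&0\\ 2&1&1&0 \end{array}
\]
\[
\begin{array}{c|cccc} \alg W&0&1&2&3\\ \hline 0&0&0&0&0\\ 1&1&0&0&0\\ 2&2&1&0&0\\ 3&3&3&2&0 \end{array}\qquad
\begin{array}{c|cccc} \alg N&0&1&2&3\\ \hline 0&0&0&0&0\\ 1&1&0&0&1\\ 2&2&2&0&0\\ 3&3&3&3&0 \end{array}
\]
All seven satisfy (A). The first six are not BCH-algebras. The law $xx=0$ fails in $\alg L,\alg C,\alg E,\alg F$, while $(2\cdot0)\cdot1\ne(2\cdot1)\cdot0$ in $\alg S$ and $(3\cdot1)\cdot2\ne(3\cdot2)\cdot1$ in $\alg W$.

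In $\alg N$ we have $0y=0$, $x0=x$, $xx=0$ and $xy\in\{0,x\}$. The value of $(xy)z$ is $0$ if $xy=0$ or $xz=0$, and is $x$ otherwise. Hence $\alg N$ is a BCH-algebra. Its relation $\le$ is not transitive, since $1\le2$ and $2\le3$ but $1\not\le3$. Every proper subset of $\alg N$ containing $0$ is a subalgebra, and is the BCK-algebra of a poset.

\begin{theorem}\label{thm:lower}
Every set of sound equations of total length at most $14$ holds in at least one of these seven algebras.
\end{theorem}

Since all lengths are even, Theorems~\ref{thm:basis} and~\ref{thm:lower} give the following at once.

\begin{corollary}
Let $\mathcal K$ be a class of BCH-algebras that contains all BCK-algebras, and suppose $\le$ is transitive in every member of $\mathcal K$. Then every hybrid basis for $\mathcal K$ has length at least $16$. For BCI-algebras and for BCK-algebras, the minimum length is exactly $16$.
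\end{corollary}

To prove Theorem~\ref{thm:lower}, we first describe the short terms that equal $0$ in all BCK-algebras. We then match each candidate with a countermodel.

\subsection{The Structure of Short Null Terms}
A term \emph{vanishes} in an algebra if it takes only the value $0$ there. It is \emph{null} if it vanishes in every BCK-algebra. Each term has a unique form $hA_1\cdots A_n$ with $h$ a leaf and $n\ge0$. We call $h$ its \emph{head} and the $A_i$ its \emph{arguments}. The notation $h\{A_1,\dots,A_n\}$ stands for any term with this head and these arguments, in any order.

For a finite multiset $\Gamma$ of terms, define $\Gamma\vdash hA_1\cdots A_n$ inductively by two rules, where $+$ denotes multiset union.
\begin{itemize}
 \item[\textbf{(R0)}] It holds if $h=0$.
 \item[\textbf{(R1)}] It holds if $h$ is a variable and $\Gamma+[A_1,\dots,A_n]$ contains a multiset
 \[ [hB_1\cdots B_m]+\Delta_1+\dots+\Delta_m \qquad (m\ge0) \]
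 such that $\Delta_j\vdash B_j$ for every $j$.
\end{itemize}
This is a goal-directed form of the cut-free calculus for BCK logic \cite{Ko,OK}, and its completeness is known. We include a proof by the semantic method of Okada \cite{Ok}.

\begin{lemma}\label{lem:complete}
If $t$ is null, then $\varnothing\vdash t$.
\end{lemma}
\begin{proof}
Let $M$ be the set of finite multisets of terms, ordered by inclusion. On the upward closed subsets of $M$, interpret the constant as $M$ and define
\[ XY=\{\Gamma:\Gamma+\Delta\in X\text{ for all }\Delta\in Y\}. \]
Then $XY=M$ exactly when $Y\subseteq X$, and (A), (S2) and (S3) are immediate. If $\Gamma\in ZY$, $\Delta\in XZ$ and $\Theta\in Y$, then $\Gamma+\Delta+\Theta\in X$. Thus $ZY\subseteq(XY)(XZ)$, which is (S1). So this is a BCK-algebra.

Assign to each variable $x$ the upward closed set $\{\Gamma:\Gamma\vdash x\}$, and let $\|t\|$ denote the value of $t$. Then $\|h\|=\{\Gamma:\Gamma\vdash h\}$ for every leaf $h$. We show by induction on an arbitrary term $t=hA_1\cdots A_n$ that
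\[ [t]\in\|t\|\subseteq\{\Gamma:\Gamma\vdash t\}. \]
By definition, $\Gamma\in\|t\|$ means that $\Gamma+\Delta_1+\dots+\Delta_n\vdash h$ whenever $\Delta_i\in\|A_i\|$ for all $i$. Such $\Delta_i$ satisfy $\Delta_i\vdash A_i$ by induction, so the rules give $[t]\in\|t\|$. If $\Gamma\in\|t\|$, induction allows the choice $\Delta_i=[A_i]$. Then $\Gamma+[A_1,\dots,A_n]\vdash h$, which by the rules is equivalent to $\Gamma\vdash t$.

If $t$ is null, then $\varnothing\in M=\|t\|$, and the lemma follows.
\end{proof}

Let $t$ have a variable as its head, and fix a derivation of $\varnothing\vdash t$. We regard all terms in the derivation as occurrences of subterms of $t$. The terms to the right of $\vdash$ are \emph{goals}. The arguments of a goal with variable head are \emph{hypotheses}. An application of (R1) is a \emph{link}. It \emph{uses} the hypothesis $hB_1\cdots B_m$, whose arguments become the next goals.

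Since (R1) divides the available hypotheses among the $\Delta_j$, each hypothesis is used at most once and each goal is treated once. The links form a rooted tree. A hypothesis used at a link is an argument of the goal of that link or of one of its ancestors.

The \emph{core} $t^\circ$ is obtained from $t$ by deleting all unused hypotheses and all goals with head $0$. If there are $k$ links, the core has exactly $2k$ leaves: the heads of the goal and of the hypothesis at each link. Giving each link its own variable turns the core into its \emph{pattern}.

\begin{lemma}\label{lem:patterns}
The patterns with at most three links are the following.
\[
\begin{array}{ll}
\text{One link:} & xx.\\[2pt]
\text{Two links:} & x\{xy,y\},\quad x(x(yy)).\\[2pt]
\text{A path of three:} & P=x\{xz,zy,y\},\quad x\{x(zy),zy\},\quad x\{xz,z(yy)\},\\
 & Q=x\{x(z(zy)),y\},\quad x(x(z\{zy,y\})),\quad x(x(z(z(yy)))).\\[2pt]
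\text{A fork of three:} & R=x\{xyz,y,z\},\quad x\{xy(zz),y\},\\
 & x\{x(yy)z,z\},\quad x(x(yy)(zz)).
\end{array}
\]
All except $P$, $Q$, $R$ reduce to $0$ by the laws
\begin{equation}\label{eq:laws}
 uu=0,\qquad u0=u,\qquad u\{uv,v\}=0.
\end{equation}
\end{lemma}
\begin{proof}
Name each link, its goal and its hypothesis by their variable, with $x$ at the root. Hypothesis $x$ is always an argument of goal $x$. With two links, hypothesis $y$ is an argument of goal $x$ or goal $y$.

With three links, the tree is a path or a fork. For the path $x,z,y$, hypothesis $z$ is an argument of goal $x$ or goal $z$, giving the two rows. Hypothesis $y$ is an argument of goal $x$, $z$ or $y$, giving the three entries in each row. For the fork, the children $y,z$ appear in that order as the arguments of hypothesis $x$. Each of their hypotheses is an argument of the root goal or of its own goal, giving four cases. The last assertion is read off from the list.
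\end{proof}

Give each subterm occurrence of $t$ a sign. The term $t$ is positive, a left factor has the sign of its product, and a right factor has the opposite sign. Goals are then positive and hypotheses negative.

\begin{lemma}\label{lem:W}
Suppose $t$ has a derivation with at most three links. Then $t$ is null. Unless the pattern is $P$ or $R$, it also vanishes in $\alg W$.
\end{lemma}
\begin{proof}
The table shows that $\alg W$ shares the following properties with all BCK-algebras: $\le$ is a partial order with least element $0$; the product is isotone on the left and antitone on the right; $u0=u$; and $u(uv)\le v$. These imply \eqref{eq:laws} and $uv\le u$. They also imply that a term is isotone in each positive subterm, and that terms with head $0$ vanish.

In any such algebra, deleting a goal with head $0$ does not change the value of $t$. Deleting an unused hypothesis replaces a positive subterm $uA$ by $u$, which cannot lower the value. Hence $t\le t^\circ$, and it suffices that the pattern vanish.

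Since $z(zy)\le y$, we have $Q\le x\{xy,y\}=0$. Lemma~\ref{lem:patterns} handles all other patterns except $P$ and $R$. These two vanish in BCK-algebras by the exchange law, (S1) and $uu=0$.
\end{proof}

\subsection{Elimination of the Candidates}

\begin{lemma}\label{lem:E}
Let $t$ be null. Suppose no variable occurs in $t$ both as a positive left factor and as a negative right factor. Then $t$ vanishes in $\alg E$.
\end{lemma}
\begin{proof}
We may assume $t$ is a product. Let $\lambda,\rho:\{0,1,2\}\to\{0,1\}$ fix $0$ and $1$, with $\lambda(2)=1$ and $\rho(2)=0$. The product $ab$ in $\alg E$ equals the product $\lambda(a)\rho(b)$ in $\alg2$. So we can evaluate $t$ under an assignment in $\alg E$ by applying $\lambda$ to the leaves that are left factors, applying $\rho$ to those that are right factors, and computing in $\alg2$.

Now give all occurrences of a variable its $\lambda$-value if it occurs as a positive left factor, and its $\rho$-value otherwise. Since $\rho\le\lambda$, the hypothesis ensures that this lowers no positive leaf and raises no negative leaf. The value of $t$ therefore does not decrease. The new value is $0$ because $t$ is null, so the old value was $0$ too.
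\end{proof}

\begin{lemma}\label{lem:seven}
Let $t$ be null.
\begin{enumerate}[label=(\roman*)]
 \item If $t$ has at most six leaves and does not vanish in $\alg W$, then it has exactly six leaves, all of them variables, and it vanishes in $\alg E$.
 \item If $t$ has seven leaves, then it vanishes in one of $\alg W,\alg E,\alg F,\alg S,\alg N$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:complete}, $t$ has a derivation, necessarily with at most three links. Suppose $t$ does not vanish in $\alg W$. By Lemma~\ref{lem:W} its pattern is $P$ or $R$.

The variables occurring as negative right factors are $y$ in $P$, and $y,z$ in $R$. Their positive occurrences are also right factors, so both patterns vanish in $\alg E$ by Lemma~\ref{lem:E}. If $t$ has at most six leaves, it equals its core. This proves (i).

For (ii), exactly one leaf was deleted to form the core. Thus $t$ is a substitution instance of a term $\tilde t$ obtained from $P$ or $R$ by one insertion: either a new variable $w$ as an argument of a goal, or $0$ as an argument of a hypothesis. The term $\tilde t$ has a derivation with the same pattern, so it is null. Lemma~\ref{lem:E} still applies to it unless the insertion turns the goal $y$ of $P$, or one of the goals $y,z$ of $R$, into a left factor. This leaves
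\[ x\{x(yw)z,\,y,\,z\},\qquad x\{xy(zw),\,y,\,z\},\qquad x\{xz,\,z(yw),\,y\}. \]

The first family vanishes in $\alg N$. There $yw\in\{y,0\}$, so the term has the value of $x\{xyz,y,z\}$ or of $x\{xz,y,z\}$. Both are $0$ by the exchange law, $uu=0$ and $0u=0$. The second family vanishes in $\alg N$ in the same way. We divide the third family according to its first argument.

\smallskip
\noindent\emph{The first argument is $xz$.} In $\alg W$ we have $x(xz)\le z$ and $zy\le z(yw)$. Hence $\tilde t\le z\{zy,y\}=0$ in $\alg W$.

\smallskip
\noindent\emph{The first argument is $y$.} In $\alg S$, the relation $\le$ is the usual order, $yw\le y$, and all products lie in $\{0,1\}$. A nonzero value of $\tilde t$ would require $xy=1$ and $xz=z(yw)=0$. But then $x\le z\le yw\le y$, a contradiction. So $\tilde t$ vanishes in $\alg S$.

\smallskip
\noindent\emph{The first argument is $z(yw)$.} In $\alg F$, all products lie in $\{0,1\}$, and for $a\in\{0,1\}$ we have $ab\neq0$ only if $a=1$ and $b=0$. A nonzero value of $\tilde t$ would therefore require $x(z(yw))=1$, $y=0$ and $xz=0$. The first two conditions give $x(z0)=1$. The third means that $x=0$, or that $x=1$ and $z\ne0$. In both cases $x(z0)=0$, a contradiction. So $\tilde t$ vanishes in $\alg F$.
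\end{proof}

We next pass from null terms to arbitrary equations. The following lemma is a special case of a theorem of Nagayama \cite{Na}, which has no restriction on size. The case we need has a short direct proof.

\begin{lemma}\label{lem:heads}
Let $s=r$ be sound, where $s$ and $r$ have different heads and $r$ has at most four leaves. Then $s$ and $r$ are null.
\end{lemma}
\begin{proof}
It suffices to show that one side is null, and this is clear if either head is $0$. Let the heads of $s$ and $r$ be the variables $x$ and $y$. In BCK-algebras $r=s\le x$, so $rx$ is null. It has a derivation with at most two links. If the final argument $x$ is unused, we obtain a derivation of $r$, and $r$ is null by Lemma~\ref{lem:W}.

Otherwise the core of $rx$ is $y(yx)x$, and at most one leaf was deleted. So for some leaf $a$, the term $r$ is one of
\[ y(yx),\qquad y(yx0),\qquad y(y0x),\qquad y(y(xa)),\qquad y\{yx,a\}. \]
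The fourth is null if $a=x$, and the fifth is null if $a\in\{x,y\}$. In every other case, work in the BCK-subalgebra $\{0,1,2\}$ of $\alg N$. Set $y=1$, $x=2$ and all other variables to $0$. Then $r=1$, whereas $s\in\{0,2\}$. This contradicts soundness.
\end{proof}

The last lemma deals with bases that have more than one equation.

\begin{lemma}\label{lem:N}
Every sound equation of length at most $10$ holds in $\alg N$.
\end{lemma}
\begin{proof}
Let $s=r$ be such an equation. By (A) and symmetry, it suffices to show that $t=sr$ vanishes in $\alg N$. This term is null and has at most six leaves. We may assume its head is a variable $x$, and we fix a derivation. Goals with head $0$ can be deleted without changing the value in $\alg N$, and arguments can be permuted.

With one link, $x$ is then an argument of $t$, so $t$ vanishes. With two links, $t$ has an argument $xG$, and the head $y$ of $G$ is an argument of $G$ or of $t$. Under an assignment with $G=0$, the term $t$ has an argument of value $x$, so $t=0$. Under an assignment with $G\neq0$, we have $G=y$, and $y$ cannot be an argument of $G$. Then $t$ has arguments with the values of $xy$ and $y$, so again $t=0$.

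With three links, $t$ equals its core. The laws \eqref{eq:laws} and $R=0$ hold in $\alg N$, so only the patterns $P$ and $Q$ remain. If $t$ has at most two distinct variables, each evaluation takes place in a proper subalgebra of $\alg N$. That subalgebra is a BCK-algebra, so $t=0$.

Otherwise $t$ is $P$ or $Q$ itself, with $r$ as its last argument. We show that $s=r$ then fails in $\alg2$, contrary to soundness. If $r$ is $y$ or $zy$, take $x=0$ and choose $y,z$ so that $r=1$. If $r$ is $xz$ or $x(z(zy))$, take $x=y=1$ and $z=0$. In each case $s=0$ and $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A sound equation of length $2$ has identical sides and can be discarded. If at least two equations remain, each has length at least $4$, and hence at most $10$. All of them then hold in $\alg N$ by Lemma~\ref{lem:N}.

It remains to treat a single sound equation $s=r$ with at most eight leaves. Let $r$ be the side with fewer leaves, or either side in case of a tie. If $s$ and $r$ have the same head, the equation holds in $\alg L$. Otherwise both sides are null by Lemma~\ref{lem:heads}, and $r$ vanishes in $\alg W$ by Lemma~\ref{lem:seven}(i). If $s$ also vanishes in $\alg W$, we are done. If not, $s$ has six or seven leaves.

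If $s$ has seven leaves, then $r$ is the constant $0$, and Lemma~\ref{lem:seven}(ii) applies.

If $s$ has six leaves, then by Lemma~\ref{lem:seven}(i) it does not contain the constant and it vanishes in $\alg E$. The null term $r$ has at most two leaves, so it is $0$, $00$, $0v$ or $vv$ for some variable $v$. The first three vanish in $\alg E$. In the last case, the equation does not contain the constant at all. It then holds in $\alg C$, whose multiplication is that of $\alg2$ with the two elements interchanged.
\end{proof}

\section{Conclusion}
The one-equation presentation of BCH-algebras in \cite{RK} extends to BCI- and BCK-algebras at a cost of exactly two symbols. For BCI-algebras, (I) matches the total length of the usual pair of equations. For BCK-algebras, (K) lowers the total length from 18 to 16. Using several equations or more variables gives no further saving. Indeed, whenever BCK-identities of total length at most 14 imply the BCH axioms in the presence of (A), they hold in $\alg N$, and so they do not even force $\le$ to be transitive.

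The lower bound keeps the signature and the quasi-identity (A) fixed, and it does not cover proper subclasses of BCK-algebras. We have not classified all hybrid bases of length 16.

\section{Data and Code Availability}
No software was used in the proofs. The seven multiplication tables in Section 4 are the only data required.

\begin{thebibliography}{99}
\bibitem{AKV} J. Ara\'ujo, M. Kinyon and E. Vig\'ario, Short equational bases for MV-algebras, commutative BCK-algebras and {\L}BCK-algebras, arXiv:1007.1601 (2010).
\bibitem{HL} Q. P. Hu and X. Li, On BCH-algebras, \emph{Math. Sem. Notes Kobe Univ.} 11 (1983), 313--320.
\bibitem{Hu} Y. Huang, \emph{BCI-Algebra}, Science Press, Beijing, 2006.
\bibitem{II} Y. Imai and K. Is\'eki, On axiom systems of propositional calculi XIV, \emph{Proc. Japan Acad.} 42 (1966), 19--22.
\bibitem{Is} K. Is\'eki, An algebra related with a propositional calculus, \emph{Proc. Japan Acad.} 42 (1966), 26--29.
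\bibitem{Ko} Y. Komori, The class of BCC-algebras is not a variety, \emph{Math. Japon.} 29 (1984), 391--394.
\bibitem{Li} H. S. Li, An axiom system of BCI-algebras, \emph{Math. Japon.} 30 (1985), 351--352.
\bibitem{MJ} J. Meng and Y. B. Jun, \emph{BCK-Algebras}, Kyung Moon Sa, Seoul, 1994.
\bibitem{MP} C. A. Meredith and A. N. Prior, Notes on the axiomatics of the propositional calculus, \emph{Notre Dame J. Formal Logic} 4 (1963), 171--187.
\bibitem{Na} M. Nagayama, On a property of BCK-identities, \emph{Studia Logica} 53 (1994), 227--234.
\bibitem{Ok} M. Okada, Phase semantic cut-elimination and normalization proofs of first- and higher-order linear logic, \emph{Theoret. Comput. Sci.} 227 (1999), 333--396.
\bibitem{OK} H. Ono and Y. Komori, Logics without the contraction rule, \emph{J. Symbolic Logic} 50 (1985), 169--201.
\bibitem{RK} M. Ramani and S. Kumar, An optimal 14-symbol hybrid basis for BCH-algebras, arXiv:2603.29137 (2026).
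\bibitem{Ta} S. Tanaka, On variants of axiom systems of propositional calculus I, \emph{Proc. Japan Acad.} 42 (1966).
\bibitem{Wr} A. Wro\'nski, BCK-algebras do not form a variety, \emph{Math. Japon.} 28 (1983), 211--213.
\end{thebibliography}

\end{document}
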